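# Counting Prefixes Suffices to PAC-Learn Continuous and Computable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning, an objective is PAC-learnable if a budget fixed in advance suffices to find a near-optimal policy with high probability. Yang, Littman, and Carbin (2023) proved that uniformly continuous objectives are PAC-learnable when the budget counts samples, and that computable objectives are PAC-learnable when it counts computation steps. Their proof builds a decision process over histories and invokes an optimistic exploration algorithm.

This work proves both statements from first principles. The learner repeats every action sequence of a fixed length, counts the prefixes it sees, and maximizes the resulting score. One inequality bounds its loss against all policies at once by a finite sum of errors in estimating the biases of coins. The variance of a binomial and Markov's inequality finish the analysis.

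## 1 Introduction

A reinforcement-learning agent produces an infinite path of states and actions by following a policy in an unknown environment. An *objective* gives each path a score. The agent must use finitely much experience to choose a policy whose expected score is nearly the best possible.

**PAC-learnability of General Objectives.** For some objectives, including infinite-horizon objectives from linear temporal logic, no amount of experience suffices in all environments (Yang, Littman, and Carbin 2022). In the positive direction, Yang, Littman, and Carbin (2023), henceforth YLC, showed that uniform continuity guarantees a finite sample budget and that computability guarantees a finite computation budget. This is the theorem we reprove.

**Existing Proofs.** YLC truncate the objective at a finite horizon, lift the environment to one whose states are histories, and run the ORLC algorithm of Dann et al. (2019). The reduction is short because the learning argument lies in the cited guarantee. That guarantee rests on optimistic planning, coupled upper and lower confidence bounds, empirical Bernstein inequalities, and a conversion from policy certificates to PAC bounds. For the computational statement, YLC also cite the computability of the modulus of continuity (Weihrauch 2000).

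We know of no other published proof of the theorem, but older finite-horizon methods could take the place of ORLC:

- Kearns, Mansour, and Ng (1999) evaluate many policies on shared random trajectories. They control the error through a VC dimension of the policy class.
- Peshkin and Mukherjee (2001) use importance sampling, Bernstein's inequality, and covering numbers of the policy class.
- A folklore method reduces to deterministic policies, tries each separately, and takes a union bound. It is elementary, but the number of policies tried is doubly exponential in the horizon. Importance sampling lowers this cost, again through a concentration bound over the finite class (see Li 2025).

Each route either analyzes adaptive exploration or measures the size of a policy class. This prompts a question: *Does the theorem need either?*

**Our Approach.** It does not. The probability of a prefix is the product of two factors. The policy contributes a known number in $[0,1]$. The environment contributes the bias of a coin, which the agent can toss by playing the prefix's actions blindly. Once these biases are estimated, the policy drops out of the error bound, because its factor is at most one.

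The ingredients have earlier sources. Truncating a continuous objective is YLC's first step. The factorization underlies importance sampling and the sequence form of games (Koller, Megiddo, and von Stengel 1996). The coins are the *tests* of predictive state representations, which James and Singh (2004) estimate using resets, and Even-Dar, Kakade, and Mansour (2005) also plan with empirical models over histories. The closest work is that of Kearns, Mansour, and Ng and of Peshkin and Mukherjee: our estimator is essentially theirs, with random actions replaced by a complete sweep. What we add is the short, complete derivation of YLC's theorem from these ingredients.

**Contributions.**

- In the information-theoretic setting, we give a proof with no lifted environment, adaptive exploration, exponential tail bound, or union bound.
- In the computation-theoretic setting, we implement the same learner by one search and one backward pass, and prove both correct.

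Both proofs cover environment-specific and environment-generic objectives and compete with all randomized, history-dependent policies. Neither invokes a result from the works above.

## 2 Reinforcement Learning and Objectives

This section fixes notation for YLC's setting.

### 2.1 Markov Processes

A *Markov decision process* (MDP) has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and transition probabilities $P(s'\mid s,a)$. Put $X=S\times A$. A *path* is an infinite word $w\in X^\omega$, and $w[{:}H]$ is its prefix of length $H$. A *policy* $\pi$ chooses action $a$ with probability $\pi(a\mid v,s)$ when the past is $v\in X^*$ and the current state is $s$.

### 2.2 Objectives

An *environment-specific objective* is a bounded measurable function $\kappa:X^\omega\to\mathbb R$. Write $V^\pi$ for its expectation under $\pi$. A policy is *$\epsilon$-optimal* if its value is at least $\sup_\pi V^\pi-\epsilon$.

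An *environment-generic objective* $\xi:F^\omega\to\mathbb R$ scores sequences from a possibly infinite set $F$ of features. A *labeling* $\mathcal L:X\to F$, applied letter by letter, induces the environment-specific objective $\xi\circ\mathcal L$.

### 2.3 Learnability of Objectives

The learner knows $S$, $A$, and the objective, and it observes the current state. It does not know $P$. Each *sample* is one action or one reset to $s_0$. After sampling, the learner outputs a policy.

**Definition 1 (PAC-learnable Objective).** An objective $\kappa$ is *PAC-learnable* in the information-theoretic setting (resp. computation-theoretic setting) if there are a learner and a function $C$ with the following property. For all $\epsilon>0$, all $\delta\in(0,1)$, and every MDP on $S$ and $A$, the learner uses fewer than $C(1/\epsilon,1/\delta,|S|,|A|)$ samples (resp. computation steps) and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. An environment-generic objective is PAC-learnable if every objective it induces is.

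As in YLC, $C$ may depend on $\kappa$ and need not be a polynomial. In the information-theoretic setting, the objective can be evaluated exactly at no cost.

## 3 Example: The Single-Prefix Objective

This section treats the objective that pays $1$ if the path begins with a given word
$$u=(x_0,a_0)\cdots(x_{H-1},a_{H-1})\in X^H$$
and $0$ otherwise. By the definition of the path distribution, its value under $\pi$ is

$$
\Pr\nolimits_\pi\big(w[{:}H]=u\big)=
\underbrace{\prod_{t=0}^{H-1}\pi(a_t\mid u[{:}t],x_t)}_{\pi(u)}\;\cdot\;
\underbrace{\mathbf 1[x_0=s_0]\prod_{t=0}^{H-2}P(x_{t+1}\mid x_t,a_t)}_{p(u)}. \tag{1}
$$

The factor $\pi(u)$ lies in $[0,1]$ and does not involve the environment. The factor $p(u)$ does not involve the policy: it is the probability of seeing $u$ when the agent plays $a_0,\dots,a_{H-1}$ regardless of the states. Repeating this one experiment therefore estimates the value of every policy. The next section applies this observation to a linear combination of single-prefix objectives.

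## 4 Proof of the Conditions for PAC-Learnability

This section proves the main result. The first two subsections bound the number of samples, and the last two bound the computation.

### 4.1 Uniform Continuity

**Definition 2 (Uniformly Continuous Objective).** An objective is *uniformly continuous* if for each $\eta>0$ there is an $H\ge1$ such that any two inputs with the same first $H$ letters have scores within $\eta$.

Call $g:X^H\to\mathbb R$ an *$\eta$-table* for $\kappa$ if $|\kappa(w)-g(w[{:}H])|\le\eta$ for all paths $w$. A uniformly continuous $\kappa$ has an $\eta$-table for every $\eta>0$: take $H$ from Definition 2 and let $g(u)$ be the score of any one path beginning with $u$. Taking expectations and using (1), an $\eta$-table satisfies

$$
\Big|V^\pi-\sum_{u\in X^H}\pi(u)\,g(u)\,p(u)\Big|\le\eta\qquad\text{for every policy }\pi. \tag{2}
$$

### 4.2 From Continuity to PAC-learnability

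**Theorem 1 (YLC).** *Every uniformly continuous environment-specific objective is PAC-learnable in the information-theoretic setting.*

*Proof.* Take an $\epsilon/4$-table $g:X^H\to\mathbb R$. Put $G=\sum_u|g(u)|$ and $n=1+\lfloor (G/(\epsilon\delta))^2\rfloor$.

Play each action sequence in $A^H$ exactly $n$ times, resetting after each run. This takes $n(H+1)|A|^H$ samples in every MDP. Let $\hat p(u)$ be the number of runs that produce $u$, divided by $n$. Output a policy $\hat\pi$ that maximizes

$$
\sum_{u\in X^H}\pi(u)\,g(u)\,\hat p(u). \tag{3}
$$

A maximizer exists, since (3) is a continuous function of finitely many distributions on $A$.

For every policy $\pi$,

$$
\begin{aligned}
V^\pi-V^{\hat\pi}-\frac\epsilon2
&\le\sum_u\big(\pi(u)-\hat\pi(u)\big)\,g(u)\,p(u)\\
&\le\sum_u\big(\pi(u)-\hat\pi(u)\big)\,g(u)\,\big(p(u)-\hat p(u)\big)\\
&\le\sum_u|g(u)|\,|p(u)-\hat p(u)|\;=:\;D.
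\end{aligned}
$$

The first line uses (2), the second uses the choice of $\hat\pi$, and the third uses $\pi(u),\hat\pi(u)\in[0,1]$. Since $D$ does not depend on $\pi$, the output is $\epsilon$-optimal whenever $D\le\epsilon/2$.

Only the $n$ runs that play the actions of $u$ can produce $u$, and each does so independently with probability $p(u)$. Hence $\mathbb E|p(u)-\hat p(u)|\le\sqrt{\operatorname{Var}\hat p(u)}\le 1/(2\sqrt n)$. Markov's inequality gives

$$
\Pr(D>\epsilon/2)\le\frac{2\,\mathbb E D}{\epsilon}\le\frac{G}{\epsilon\sqrt n}\le\delta. \qquad\blacksquare
$$

**Corollary 2 (YLC).** *Every uniformly continuous environment-generic objective $\xi$ is PAC-learnable in the information-theoretic setting.*

*Proof.* Paths that agree in their first $H$ letters agree in their first $H$ labels. So each $\xi\circ\mathcal L$ is uniformly continuous, and Theorem 1 applies. ∎

### 4.3 Computability

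**Definition 3 (Computable Objective).** An objective $f$ is *computable* if some Turing machine, given any infinite input $w$ on its input tape, prints rationals $q_0,q_1,\dots$ on a one-way output tape with $|f(w)-q_k|\le2^{-k}$ for every $k$.

The learner uses the objective only through a table, so we compute the table directly. The argument is the classical one through König's lemma (see Weihrauch 2000), and YLC use a similar search to find their modulus of continuity.

**Lemma 3.** *If $\kappa:X^\omega\to\mathbb R$ is computable, then a rational-valued $2^{-k}$-table for $\kappa$ can be computed from $k$.*

*Proof.* Call a finite word $u$ *pending* if the machine, run for $|u|$ steps on an input beginning with $u$, has not finished printing $q_k$. The machine reads at most $|u|$ letters in that time, so this property can be decided from $u$ alone. Every prefix of a pending word is pending.

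Suppose infinitely many words are pending. Because $X$ is finite, we can grow a word one letter at a time so that it always has infinitely many pending extensions. Every prefix of the resulting path is pending. On that path the machine never prints $q_k$, contrary to Definition 3.

Trying $H=1,2,\dots$ therefore finds a length at which no word is pending. For each $u\in X^H$, let $g(u)$ be the value $q_k$ printed in the run on $u$. The machine prints this same value on every path beginning with $u$, so $g$ is a $2^{-k}$-table. ∎

### 4.4 From Computability to PAC-learnability

**Theorem 4 (YLC).** *Every computable objective, environment-specific or environment-generic, is PAC-learnable in the computation-theoretic setting.*

*Proof.* A labeling is a finite lookup table, so $\xi\circ\mathcal L$ is computable whenever $\xi$ is, even if $F$ is infinite. It thus suffices to treat a computable $\kappa:X^\omega\to\mathbb R$. By rounding $\epsilon$ and $\delta$ down to powers of two, we may assume they are rational.

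Run the learner of Theorem 1 with a rational $\epsilon/4$-table from Lemma 3. The only step left to implement is the maximization of (3), for which we use the usual expectimax recursion (see Hutter 2005). Write $vsa$ for the word $v$ followed by the letter $(s,a)$, and set

$$
W(u)=g(u)\,\hat p(u)\quad(|u|=H),\qquad
W(v)=\sum_{s\in S}\max_{a\in A}W(vsa)\quad(|v|<H).
$$

At $(v,s)$, let $\hat\pi$ choose the first maximizing action if $|v|<H$, and a fixed action otherwise. An average is at most a maximum, so for every policy $\pi$ and every $t<H$,

$$
\sum_{v\in X^{t+1}}\pi(v)W(v)
=\sum_{v\in X^{t}}\pi(v)\sum_{s}\sum_a\pi(a\mid v,s)\,W(vsa)
\le\sum_{v\in X^{t}}\pi(v)W(v),
$$

with equality for $\hat\pi$. Chaining these inequalities shows that (3) is at most the value of $W$ on the empty word, and that $\hat\pi$ attains this bound.

For fixed $\epsilon$ and $\delta$, the learner is a deterministic program that takes a fixed number of samples. It halts on each of the finitely many sequences of states it could observe. Its largest running time over these sequences, plus one, is a bound $C$ valid for every MDP. ∎

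Listing 1 shows the whole learner.

```python
def learn(eps, delta):
    H, g = find_table(eps / 4)                  # Lemma 3
    G = sum(abs(g[u]) for u in words(X, H))
    n = 1 + floor((G / (eps * delta)) ** 2)
    W, policy = {u: 0 for u in words(X, H)}, {}
    for actions in words(A, H):                 # count prefixes
        for _ in range(n):
            u = play_then_reset(actions)
            W[u] += g[u] / n
    for t in reversed(range(H)):                # maximize (3)
        for v in words(X, t):
            for s in S:
                policy[v, s] = max(A, key=lambda a: W[append(v, s, a)])
            W[v] = sum(W[append(v, s, policy[v, s])] for s in S)
    return policy                               # fixed action after H steps
```

*Listing 1: A PAC learner for a computable objective. All arithmetic is exact and rational.*

## 5 Applications of the Proof

This section records two consequences of the argument. Neither is needed for the main result.

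**Explicit Budgets.** Consider an objective $\sum_{k\ge0}\gamma^k r_k$, where $0<\gamma<1$, $|r_k|\le R$, and $r_k$ depends on the first $k+1$ letters. YLC's reward-machine example has this form. The first $H$ terms form an $\epsilon/4$-table as soon as $R\gamma^H/(1-\gamma)\le\epsilon/4$, and then $G\le|X|^HR/(1-\gamma)$. The proof of Theorem 1 turns these two bounds into an explicit sample budget.

**History-dependent Environments.** The argument needs only the factorization (1) and the independence of the runs. Equation (1) still holds if each transition probability is conditioned on the whole history since the last reset. All three learnability results therefore hold, with the same learner and budget, in such environments. These include partially observable MDPs with finitely many observations, provided that objectives and policies depend only on observations and actions.

## 6 Conclusion

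This work derives YLC's two conditions for PAC-learnability from a finite table of scores, empirical frequencies of prefixes, and a first-moment bound.

**Efficiency.** Like the original theorem, our result concerns finiteness, and we claim no improvement in rates. Our sample budget is exponential in $H$, as is the size of YLC's lifted state space.

The factor $1/\delta^2$ comes only from using Markov's inequality. Hoeffding's (1963) inequality states that $\Pr(|\hat p(u)-p(u)|>t)\le2e^{-2nt^2}$. For $G>0$, taking $t=\epsilon/(2G)$ and summing over $u$ shows that any $n\ge(2G^2/\epsilon^2)\ln(2|X|^H/\delta)$ also suffices for the same learner.

## References

Dann, C.; Li, L.; Wei, W.; and Brunskill, E. 2019. Policy Certificates: Towards Accountable Reinforcement Learning. In *ICML*. arXiv:1811.03056.

Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2005. Reinforcement Learning in POMDPs Without Resets. In *IJCAI*.

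Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301): 13–30.

Hutter, M. 2005. *Universal Artificial Intelligence*. Springer.

James, M. R.; and Singh, S. 2004. Learning and Discovery of Predictive State Representations in Dynamical Systems with Reset. In *ICML*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 1999. Approximate Planning in Large POMDPs via Reusable Trajectories. In *NIPS*, 1001–1007.

Koller, D.; Megiddo, N.; and von Stengel, B. 1996. Efficient Computation of Equilibria for Extensive Two-Person Games. *Games and Economic Behavior*, 14(2): 247–259.

Li, G. 2025. Agnostic Reinforcement Learning: Foundations and Algorithms. arXiv:2506.01884.

Peshkin, L.; and Mukherjee, S. 2001. Bounds on Sample Size for Policy Evaluation in Markov Environments. In *COLT*. arXiv:cs/0105027.

Weihrauch, K. 2000. *Computable Analysis: An Introduction*. Springer.

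Yang, C.; Littman, M.; and Carbin, M. 2022. On the (In)Tractability of Reinforcement Learning for LTL Objectives. In *IJCAI*. arXiv:2111.12679.

Yang, C.; Littman, M.; and Carbin, M. 2023. Computably Continuous Reinforcement-Learning Objectives are PAC-learnable. In *AAAI*. arXiv:2303.05518.
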